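# When Is Layered Encryption Free? Successive Refinability at the Maximal Leakage Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the successive refinement Shannon cipher system, the optimal maximal leakage stops growing once the required excess-distortion exponent is large enough. We ask whether, on this floor, layering leaks more than single-layer encryption does. We consider finite alphabets, unconstrained message rates, and one symmetric distortion measure that is shared by all decoders and vanishes only on the diagonal. The answer is not governed by the classical refinability of the source. Layering is free, for any number of layers and all key rates, under $|x-y|^p$ with $0<p\le1$ on any finite subset of the line, under any ultrametric, and under coordinatewise sums of such measures. The floor is then given by a Legendre transform of the logarithm of the magnitude of the alphabet. In particular, Gerrish's non-refinable source becomes refinable when the reliability requirement is tightened. For two layers, small distortion and keys in the partial secrecy range, we decide the question for almost every distortion matrix by an explicit relaxed triangle inequality. On an equally spaced alphabet of at least three letters, layering under $|x-y|^p$ is always free on the floor if and only if $p\le1$.

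## I. Introduction

In the Shannon cipher system [1], a transmitter and a receiver share a key and communicate in public. Issa, Wagner and Kamath [2] measured its secrecy by maximal leakage. Suppose that the source has distribution $P$, the key rate is $r$, and distortion level $D$ may be exceeded with probability at most $e^{-n\alpha}$. For a sufficient message rate, they showed that the least normalized leakage is $\{F_\alpha(D)-r\}^+$, where
$$F_\alpha(D):=\max_{Q:\,D(Q\|P)\le\alpha}R(Q,D)$$
and $R(Q,D)$ is the rate-distortion function.

Wu, Bai and Zhou [3] added a refinement layer with its own key. Two of their remarks prompt this paper. The first identifies a *floor*: beyond a threshold, the leakage no longer depends on $\alpha$. The second says that layering adds no leakage when *every* distribution on the alphabet is successively refinable in the sense of Koshelev [4] and Equitz and Cover [5]. That hypothesis holds for Hamming distortion. It fails already for absolute error on three letters, by Gerrish's example [5].

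It is natural to put the two remarks together. On the floor, the source distribution drops out and only the distortion measure remains. For which distortion measures is layering then free, and does the refinability of individual sources matter?

Rimoldi [6] found the rate region of successive refinement. Kanlis and Narayan [7], Haroutunian and Harutyunyan [8], and Tuncel and Rose [9] studied it under exponential reliability constraints. Later work treats second-order terms and abstract alphabets [10]–[12]. Such coding theorems reduce our question to a feasibility problem for each source distribution, but do not say when all of these problems are solvable. The closest work known to us is by Koshelev [13]. He formulated divisibility for hierarchical $\varepsilon$-nets, which is the keyless zero-error form of our question, and found conditions for an equiprobable ternary source with a balanced distortion measure. For a balanced measure, the uniform source is the worst case at every level. The phenomena below arise because, in general, the worst case changes with the level.

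### A. Main Contributions

First, we prove that layering is free on the floor for a class of distortion measures that includes absolute error on every finite subset of the line and every ultrametric (Theorems 1 and 2). The proof uses one degraded family of test channels for all sources. These channels are suboptimal for most sources, but they never exceed the rate of the worst one.

Second, for two layers at small distortion, we give a criterion that applies to all distortion matrices outside finitely many hyperplanes (Theorem 3). It shows that layering can be free on the floor although *no* fully supported source is successively refinable. It also shows that layering can cost a positive leakage rate under partial secrecy, and it gives the threshold $p=1$ for power distortions on equally spaced alphabets (Corollary 4). The negative part contradicts the inner bound of [3, Theorem 1] as stated, which we explain in Remark 6.

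### B. Organization of the Rest of the Paper

Section II sets up the problem and Section III states the results. Section IV collects preliminary lemmas. Section V proves Theorems 1 and 2, and Sections VI and VII prove Theorem 3. Section VIII concludes.

## II. Problem Formulation and Definitions

### Notation

Logarithms are natural, and lengths of bit strings are measured in nats, with rounding ignored. We write $Y^j=(Y_1,\dots,Y_j)$ and $\{a\}^+=\max\{a,0\}$. The all-ones vector is $\mathbf 1$. Matrix inequalities are entrywise, and distributions multiply stochastic matrices from the left.

### A. Problem Formulation

The source $X^n$ is i.i.d. with a fully supported distribution $P$ on an alphabet $\mathcal X$ of $m$ letters, which is also the reproduction alphabet. The distortion measure $d$ is symmetric, with $d(x,x)=0$ and $0<d(x,y)\le d_{\max}$ for $x\ne y$. It is extended to sequences by averaging. Fix levels $D_1>\dots>D_k>0$ and key rates $r_1,\dots,r_k\ge0$, and put $\rho_j=r_1+\dots+r_j$.

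**Definition 1.** A code uses uniform keys $K_j$ of $nr_j$ nats, independent of each other and of $X^n$. Encoder $j$ sends $M_j=f_j(X^n,K_j)$, and decoder $j$ outputs $\hat X_j^n=\phi_j(M^j,K^j)$.

For $k=2$, this is [3, Definition 1] without constraints on the message rates.

### B. Definitions of Reliability and Secrecy Criteria

The joint excess-distortion probability (JEP) is $\Pr\{d(X^n,\hat X_j^n)>D_j\text{ for some }j\}$. The maximal leakage [2] is
$$\mathrm L(X^n\to M^j)=\log\sum_{m^j}\max_{x^n}P_{M^j|X^n}(m^j|x^n).$$

**Definition 2.** For $\alpha>0$, the region $\mathcal L$ is the closure of the set of $(L_1,\dots,L_k)$ for which some sequence of codes has JEP at most $e^{-n\alpha}$ for all large $n$ and satisfies $\limsup_n\frac1n\mathrm L(X^n\to M^j)\le L_j$ for all $j$.

The first $j$ layers form a single-layer cipher with key rate $\rho_j$, and leakage cannot decrease with $j$. Hence every point of $\mathcal L$ satisfies (see Lemma 5)
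$$L_j\ge\ell_j:=\max_{i\le j}\{F_\alpha(D_i)-\rho_i\}^+ .\tag{1}$$

**Definition 3.** The system is *leakage refinable* if $(\ell_1,\dots,\ell_k)\in\mathcal L$, so that (1) describes $\mathcal L$ exactly.

Let $F(D):=\max_QR(Q,D)$, which is the exponent of the covering number of $\mathcal X^n$ [14]. We say that $\alpha$ is *on the floor* if $F_\alpha(D_j)=F(D_j)$ for all $j$. This always holds for $\alpha\ge\log(1/\min_xP(x))$. The key rates give *partial secrecy* if
$$r_1\le F(D_1),\qquad r_j\le F(D_j)-F(D_{j-1})\quad(j\ge2).\tag{2}$$
On the floor, (2) implies $\ell_j=F(D_j)-\rho_j$.

Finally, let $\mathcal R(Q)$ be the set of $(S_1,\dots,S_k)$ for which there are $\mathcal X$-valued $Y_1,\dots,Y_k$, jointly distributed with $X\sim Q$, such that
$$\mathbf E\,d(X,Y_j)\le D_j,\qquad I(X;Y^j)\le S_j\qquad(1\le j\le k).$$
This is Rimoldi's region in cumulative rates. The source $Q$ is *successively refinable* at these levels if $(R(Q,D_j))_j\in\mathcal R(Q)$. By compactness, membership in $\mathcal R(Q)$ is preserved under limits of the rates, the levels and $Q$. We call this property *closedness*.

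## III. Main Results

For $s\ge0$, let $Z_s(x,y)=e^{-sd(x,y)}$. When $Z_s$ is invertible and $w_s:=Z_s^{-1}\mathbf 1\ge0$, define
$$\mu(s)=\log\sum_xw_s(x),\qquad Q_s=e^{-\mu(s)}w_s,\qquad W_s(x,y)=Z_s(x,y)w_s(y).$$
Then $Q_s$ is a distribution and $W_s$ is a stochastic matrix. For a metric $d$, the number $e^{\mu(s)}$ is Leinster's *magnitude* of $(\mathcal X,sd)$ [15].

### A. Any Number of Layers at Any Distortion

**Definition 4.** The measure $d$ is *factorable* if, for every $t>0$, the matrix $Z_t$ is invertible and $Z_t^{-1}Z_s\ge0$ for all $0\le s\le t$.

The case $s=0$ says that $w_t\ge0$.

**Theorem 1.** *Let $d$ be factorable. Then, for $D>0$,*
$$F(D)=\sup_{s>0}\{\mu(s)-sD\},\tag{3}$$
*and every $\alpha\ge\sup_sD(Q_s\|P)$ is on the floor. Whenever $\alpha$ is on the floor, the system is leakage refinable, for every $k$, all levels and all key rates. The optimal leakages are attained with zero JEP.*

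Call $\varphi:[0,\infty)\to[0,\infty)$ a *Bernstein function* if it is continuous and has a completely monotone derivative on $(0,\infty)$.

**Theorem 2.** *The following measures are factorable:*

1. *$\varphi(|x-y|)$ on any finite subset of $\mathbb R$, where $\varphi\not\equiv0$ is a Bernstein function with $\varphi(0)=0$. This includes $|x-y|^p$ for $0<p\le1$.*
2. *Any ultrametric.*
3. *$d'(x',y')+d''(x'',y'')$ on $\mathcal X'\times\mathcal X''$, where $d'$ and $d''$ are factorable.*

Both theorems are proved in Section V.

**Remark 1.** Consider absolute error on a subset of the line with consecutive gaps $a_1,\dots,a_{m-1}$, and put $a_0=a_m=\infty$. By [16, Theorem 4], the $i$-th entry of $w_s$ is $\frac12[\tanh(sa_{i-1}/2)+\tanh(sa_i/2)]$. The leakage region on the floor is therefore given by (1) with
$$F(D)=\sup_{s>0}\Big\{\log\Big(1+\sum_{i=1}^{m-1}\tanh\frac{sa_i}2\Big)-sD\Big\}.$$

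**Remark 2.** A stricter reliability requirement can remove the cost of layering. Take absolute error on $\{0,1,2\}$ and $P=(\frac{1-q}2,q,\frac{1-q}2)$ with $0<q<3-2\sqrt2$. This source is not successively refinable at some pair of levels [5]. At that pair, the keyless system is not leakage refinable for small $\alpha$. Otherwise Lemma 5, closedness and $F_\alpha(D)\to R(P,D)$ as $\alpha\to0$ would make $P$ refinable.

On the other hand, $Q_s$ is symmetric with middle mass in $(0,\frac13)$. By Theorem 1 and convexity of the binary divergence $D_{\rm b}$, the system is leakage refinable at all levels once
$$\alpha\ge\max\{D_{\rm b}(0\|q),D_{\rm b}(\tfrac13\|q)\}.$$
For $q=0.1$, it suffices that $\alpha\ge0.21$.

**Remark 3.** Give $[0,1]^n$ the normalized $\ell_1$ distance and fix $\frac12\ge D_1>\dots>D_k>0$. There are nested partitions of the cube such that the $j$-th has cells of radius at most $D_j$ and has
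$$\exp\{n(2D_j-1-\log(2D_j))+o(n)\}$$
cells. No covering by balls of radius $D_j$ has a smaller exponent. Indeed, rounding to a grid of mesh $\delta$ moves each point by at most $\delta/2$. On the grid, the proofs of Theorem 1 and Lemma 6 give nested partitions with the optimal exponents $F$. As $\delta\to0$, the magnitude $1+\delta^{-1}\tanh(s\delta/2)$ increases to $1+s/2$, and $\sup_s\{\log(1+s/2)-sD\}=2D-1-\log(2D)$.

### B. Two Layers at Small Distortion

Let $m\ge3$, and scale $d$ so that its least positive value is $1$. Let $N(x)$ be the number of letters $y$ with $d(x,y)=1$, and define
$$\kappa:=\min_{x,y,z\text{ distinct}}\ \max\{d(x,y),\ 2d(x,y)+2d(y,z)-d(x,z)\}.$$
Thus $\kappa>2$ means that, for distinct letters,
$$d(x,z)<2\,[d(x,y)+d(y,z)-1]\quad\text{whenever }d(x,y)\le2.\tag{4}$$
Condition (4) is weaker than the strict triangle inequality.

**Theorem 3.** *Let $k=2$.*

1. *If $\kappa>2$ and $N$ is not constant, there is $D^*>0$, depending only on $d$, such that the system is leakage refinable for all $D^*>D_1>D_2>0$, all key rates and all $\alpha$ on the floor.*
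2. *If $\kappa<2$, there are arbitrarily small levels $D_1>D_2$ at which the system fails to be leakage refinable, for every $\alpha$ on the floor and all key rates satisfying (2).*
3. *Suppose that $d(x,y)<2$ and $d(x,z)>d(x,y)+d(y,z)$ for some distinct $x,y,z$. Then each fully supported source fails to be successively refinable at some arbitrarily small pairs of levels.*

Part 1 is proved in Section VI, and parts 2 and 3 in Section VII.

**Remark 4.** If the closest pair of letters is unique, then $N$ is not constant. So the unscaled matrices covered by neither part 1 nor part 2 lie in finitely many hyperplanes. Both outcomes occur at $\kappa=2$. Absolute error on $\{0,1,2\}$ is covered by Theorem 1, whereas the graph metric of the hexagon satisfies the conclusion of part 2 (Section VII-C).

**Remark 5.** For squared error on $\{0,1,c\}$ with $c>2$, part 1 applies when $c>2+\sqrt2$ and part 2 applies when $c<2+\sqrt2$. Part 3 applies for every such $c$. Thus on $\{0,1,4\}$, layering is free on the floor at all small levels, although no fully supported source is successively refinable at all small levels.

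**Remark 6.** Take zero key rates, a common distortion measure and message rates above $\log m$. The inner bound of [3, Theorem 1] then asserts that $(F_\alpha(D_1),F_\alpha(D_2))$ is always achievable. Part 2 shows that it is not. The construction in [3, Section IV-B] gives a type $Q$ the first-layer rate $R(Q,D_1)$, but charges the sum rate that belongs to the larger first-layer rate $R_1$. These sum rates can differ when $Q$ is not refinable. We use no theorem of [3].

**Corollary 4.** *Let $\mathcal X=\{0,\dots,m-1\}$ with $m\ge3$, and let $d(x,y)=|x-y|^p$ with $p>0$. The system is leakage refinable on the floor for all $k$, all levels and all key rates if and only if $p\le1$.*

*Proof.* For $p\le1$, apply Theorems 1 and 2. For $p>1$, the triple $(0,1,2)$ gives $\kappa\le\max\{1,4-2^p\}<2$. ∎

## IV. Preliminary Lemmas

The first two lemmas remove the keys and the blocklength from the problem. They combine standard arguments from [2], [6] and [7].

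**Lemma 5.** *If $(L_j)_j\in\mathcal L$ and $D(Q\|P)\le\alpha$, then $(L_j+\rho_j)_j\in\mathcal R(Q)$.*

*Proof.* By closedness, we may assume that $D(Q\|P)<\alpha'<\alpha$ and that $(L_j)_j$ is attained by a sequence of codes. Feed these codes with $X^n\sim Q^n$. Their JEP is then at most
$$e^{n\alpha'}e^{-n\alpha}+Q^n\{Q^n(X^n)>e^{n\alpha'}P^n(X^n)\},$$
which tends to zero. So the expected distortions are at most $D_j+o(1)$.

Maximal leakage bounds mutual information for every input distribution [2]. With $J$ uniform on $\{1,\dots,n\}$ and independent of everything else, it follows that
$$nI(X_J;\hat X_{1,J},\dots,\hat X_{j,J})\le I(X^n;M^j,K^j)\le\mathrm L(X^n\to M^j)+n\rho_j .$$
Closedness completes the proof. ∎

**Lemma 6.** *Let $\alpha$ be on the floor, and consider the condition*
$$(F(D_1),\dots,F(D_k))\in\mathcal R(Q)\quad\text{for every distribution }Q.\tag{5}$$
*If (5) holds, the system is leakage refinable for all key rates, with zero JEP. If the system is leakage refinable for some key rates satisfying (2), then (5) holds.*

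*Proof.* The second claim follows from Lemma 5, since $\ell_j+\rho_j=F(D_j)$.

For the first claim, fix a type $Q$ and a joint distribution witnessing (5). Round its entries down to multiples of $1/n$, and for each $x$ move the lost mass to $(x,x,\dots,x)$. This gives a joint type with marginal $Q$ and no larger distortions. The mutual informations change by $o(1)$, uniformly in $Q$.

Given $y_1^n,\dots,y_{j-1}^n$, draw words uniformly from the conditional type class of $Y_j$. For any compatible $x^n$, one draw completes the joint type with probability at least $e^{-nI(X;Y_j|Y^{j-1})-O(\log n)}$. By the union bound, some list of $e^{nI(X;Y_j|Y^{j-1})+O(\log n)}$ words serves all compatible $x^n$. Describe $x^n$ by its type, then its successive list indices, then zeros. By the chain rule, the first $nF(D_j)+o(n)$ nats determine a reproduction within $D_j$.

Fix $\epsilon>0$, and cut this description at the positions $n(\ell_j+\rho_j+j\epsilon)$. Since $\ell_j+\rho_j\ge F(D_j)$, the first $j$ segments suffice for decoder $j$ when $n$ is large. Since $\ell_j$ is nonnegative and nondecreasing, segment $j$ is longer than $K_j$. Encoder $j$ computes this segment from $X^n$ and adds $K_j$ to its first bits modulo two. The masked bits are uniform for every $x^n$, so $\mathrm L(X^n\to M^j)\le n(\ell_j+j\epsilon)$. Let $\epsilon\to0$. ∎

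The third lemma is the identity behind the classical lower bounds on the rate-distortion function [17].

**Lemma 7.** *Let $w_s\ge0$, let $X\sim Q\ll Q_s$, and let $Y\in\mathcal X$ be a function of a finite random variable $U$. Then*
$$I(X;U)+s\,\mathbf E\,d(X,Y)-\mu(s)=\mathbf E\,D\big(P_{X|U}(\cdot|U)\,\big\|\,W_s(Y,\cdot)\big)-D(Q\|Q_s).\tag{6}$$
*In particular,*
$$F(D)\ge R(Q_s,D)\ge\mu(s)-sD.\tag{7}$$

*Proof.* Substitute $W_s(y,x)=e^{\mu(s)-sd(x,y)}Q_s(x)$ on the right of (6). For (7), take $Q=Q_s$ and $U=Y$. ∎

## V. Proofs of Theorems 1 and 2

### A. A Chain of Test Channels for All Sources

Equitz and Cover [5] refine the Laplacian source by factoring its backward channels. We use the analogous factorization in the forward direction, where it does not depend on the source.

Fix $0<s_1\le\dots\le s_k$, and let $T_j=Z_{s_{j+1}}^{-1}Z_{s_j}\ge0$. Define nonnegative measures
$$\nu_1=w_{s_1},\qquad\nu_{j+1}(y^{j+1})=T_j(y_{j+1},y_j)\,\nu_j(y^j).$$
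Since $T_jw_{s_j}=w_{s_{j+1}}$, the last coordinate of $\nu_j$ has marginal $w_{s_j}$. Hence $\nu_j$ has mass $e^{\mu(s_j)}$, and
$$P_{Y^j|X}(y^j|x)=Z_{s_j}(x,y_j)\,\nu_j(y^j)$$
is a channel with $P_{Y_j|X}=W_{s_j}$. These channels are marginals of one another, because $Z_{s_{j+1}}T_j=Z_{s_j}$.

Let $X\sim Q$, and put $\Delta_Q(s)=\sum_{x,y}Q(x)W_s(x,y)d(x,y)$. Then $\mathbf E\,d(X,Y_j)=\Delta_Q(s_j)$. Replacing the distribution of $Y^j$ by $e^{-\mu(s_j)}\nu_j$ gives
$$I(X;Y^j)\le\mathbf E\log\frac{P_{Y^j|X}(Y^j|X)}{e^{-\mu(s_j)}\nu_j(Y^j)}=\mu(s_j)-s_j\Delta_Q(s_j).\tag{8}$$

### B. Choice of the Slopes

Write $\tilde F(D)$ for the right side of (3). From $Z_sw_s=\mathbf 1$ and $w_s\ge0$ we get $0\le\mu(s)\le sd_{\max}$. In particular, $\tilde F\ge0$.

The function $\Delta_Q$ is continuous on $(0,\infty)$ and tends to zero at infinity. For $\epsilon>0$, set
$$s_j=\min\{s\ge\epsilon:\Delta_Q(s)\le D_j\}.$$
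These slopes are nondecreasing in $j$. For each $j$, either $\Delta_Q(s_j)=D_j$ or $s_j=\epsilon$. In both cases, (8) gives $I(X;Y^j)\le\tilde F(D_j)+\epsilon d_{\max}$. By closedness, $(\tilde F(D_j))_j\in\mathcal R(Q)$ for every $Q$.

Taking $k=1$ shows that $F\le\tilde F$, and (7) gives the reverse inequality. This proves (3) and (5). If $\alpha\ge\sup_sD(Q_s\|P)$, then (7) also gives $F_\alpha\ge\tilde F=F$. Lemma 6 completes the proof of Theorem 1. ∎

### C. Proof of Theorem 2

Call a symmetric positive definite matrix a *potential* if its inverse has nonpositive off-diagonal entries and nonnegative row sums. The tools in this subsection come from potential theory [18], [19], and Step 3 is due to Martínez, Michon and San Martín [20]. We include the arguments for completeness.

*Step 1: If $Z_t$ is a potential for every $t>0$, then $d$ is factorable.* Let $A=Z_t^{-1}$ and $\theta=s/t\in[0,1]$. Let $f$ be a column of $Z_t$, so that $Af\ge0$ and the corresponding column of $Z_s$ is $f^\theta$. By concavity,
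$$f(z)^\theta\le\theta f(x)^{\theta-1}f(z)+(1-\theta)f(x)^\theta,$$
with equality at $z=x$. Multiply by $A(x,z)$, which is nonpositive for $z\ne x$, and sum over $z$. This gives
$$(Af^\theta)(x)\ge\theta f(x)^{\theta-1}(Af)(x)+(1-\theta)f(x)^\theta(A\mathbf 1)(x)\ge0.$$

*Step 2: The line.* Let $h(x)=\sum_{i=1}^Jc_ie^{-\lambda_i|x|}$, with $c_i>0$ and distinct $\lambda_i>0$. Its Fourier transform is $g(\xi^2)>0$, where $g(\zeta)=\sum_i2c_i\lambda_i/(\zeta+\lambda_i^2)$. So the matrix $(h(x-y))_{x,y\in\mathcal X}$ is positive definite. Let $A$ be its inverse.

The function $g$ has one zero $-\omega_i^2$ between each pair of consecutive poles, and $g'<0$ there. By counting degrees, it has no other zeros. All residues of $1/g$ are thus negative, and partial fractions give
$$\frac1{g(\xi^2)}=a+b\xi^2+\sum_{i=1}^{J-1}b_i\frac{\xi^2}{\xi^2+\omega_i^2},\qquad a,b,b_i,\omega_i>0.$$
By Plancherel's theorem, the quadratic form $\mathcal E(f)=\frac1{2\pi}\int|\hat f(\xi)|^2/g(\xi^2)\,d\xi$ on the Sobolev space $H^1(\mathbb R)$ equals
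$$a\!\int\! f^2+b\!\int\!(f')^2+\sum_i\frac{b_i\omega_i}4\iint(f(x)-f(y))^2e^{-\omega_i|x-y|}\,dx\,dy.$$
This expression does not increase when $f$ is replaced by $|f|$ or by $\min\{f,1\}$.

The reproducing kernel of $\mathcal E$ is $h(x-y)$, so $v^{\mathsf T}Av=\min\{\mathcal E(f):f|_{\mathcal X}=v\}$. Hence $v^{\mathsf T}Av$ does not increase under the same two operations. Let $e_x$ be the unit vector at $x$. Taking $v=e_x-e_y$ gives $A(x,y)\le0$ for $x\neq y$. Taking $v=\mathbf 1+\epsilon e_x$ with $\epsilon\downarrow0$ gives $(A\mathbf 1)(x)\ge0$. Thus $(h(x-y))$ is a potential.

For $\varphi$ as in the theorem, $e^{-t\varphi(|x|)}=\int e^{-\lambda|x|}\,\nu(d\lambda)$ for a probability measure $\nu$ on $[0,\infty)$ [18, Theorem 5.2]. This measure is not concentrated at $0$, so $Z_t$ is positive definite. Approximating $\nu$ weakly by finitely supported measures on $(0,\infty)$ expresses $Z_t$ as a limit of potentials. By continuity of matrix inversion, $Z_t$ is a potential.

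*Step 3: Ultrametrics.* We show by induction on $m$ that $(\psi(d(x,y)))$ is a potential whenever $\psi$ is positive and strictly decreasing on the values of $d$. The case $m=1$ is clear.

For $m\geq2$, let $c$ be the value of $\psi$ at the diameter. Being at distance less than the diameter is an equivalence relation with at least two classes. So the matrix equals $B+c\mathbf 1\mathbf 1^{\mathsf T}$, where $B$ is block diagonal. The blocks are potentials by the induction hypothesis for $\psi-c$. With $v=B^{-1}\mathbf 1\ge0$, the inverse is
$$B^{-1}-\frac{c\,vv^{\mathsf T}}{1+c\mathbf 1^{\mathsf T}v}.$$
Its off-diagonal entries are nonpositive, and its row sums are $v/(1+c\mathbf 1^{\mathsf T}v)\ge0$.

*Step 4: Sums.* Here $Z_s=Z_s'\otimes Z_s''$, so $Z_t^{-1}Z_s$ is a Kronecker product of nonnegative matrices. ∎

## VI. Achievability Proof of Theorem 3

For slopes $s\le t$ and a joint distribution of $(X,Y_1,Y_2)$ with $X\sim Q$, define the *losses*
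$$\Gamma_1=\mathbf E\,D(P_{X|Y_1}\|W_s(Y_1,\cdot)),\qquad\Gamma_2=\mathbf E\,D(P_{X|Y_1Y_2}\|W_t(Y_2,\cdot))$$
and the *slacks* $\sigma_1=D(Q\|Q_s)$ and $\sigma_2=D(Q\|Q_t)$. With $\Delta_j=\mathbf E\,d(X,Y_j)$, Lemma 7 reads
$$\begin{aligned}I(X;Y_1)&=\mu(s)-s\Delta_1+\Gamma_1-\sigma_1,\\ I(X;Y_1,Y_2)&=\mu(t)-t\Delta_2+\Gamma_2-\sigma_2.\end{aligned}\tag{9}$$
No source can be close to both $Q_s$ and $Q_t$, so at least one layer has slack. We construct a refinement whose loss is of smaller order than this slack and can be placed in either layer.

### A. Estimates at Large Slope

This subsection uses only the normalization of $d$. Put
$$\beta=e^{-s},\qquad u=e^{-t},\qquad\eta=\beta-u,\qquad\tau=\eta/\beta .$$
All $O(\cdot)$ and $o(\cdot)$ terms refer to $s\to\infty$ and are uniform in $t\ge s$. The symbols $c$ and $C$ denote positive constants depending only on $d$.

Off the diagonal, each of $Z_s$, $-Z_s'$ and $Z_s''$ equals $\beta\,1\{d=1\}+o(\beta)$, where primes now denote derivatives in $s$. Differentiating $Z_sw_s=\mathbf 1$ gives
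$$w_s=\mathbf 1+O(\beta),\qquad w_s'=\beta N+o(\beta),\qquad w_s''=-\beta N+o(\beta).$$
With $\bar N=\frac1m\sum_xN(x)>0$, it follows that
$$\mu'(s)=\bar N\beta+o(\beta),\qquad\mu''(s)=-\bar N\beta+o(\beta).\tag{10}$$
Integrating $w_s'$ and $Q_s'$ from $s$ to $t$ gives
$$w_t-w_s=O(\eta),\qquad Q_t-Q_s=\frac\eta m(N-\bar N\mathbf 1)+o(\eta).\tag{11}$$

For $x\ne z$, let $\gamma(x,z)=Z_s(x,z)-Z_t(x,z)=Z_s(x,z)[1-(1-\tau)^{d(x,z)}]$. Then
$$\tau Z_s(x,z)\le\gamma(x,z)\le d_{\max}\tau Z_s(x,z),\tag{12}$$
$$W_s(x,z)-W_t(x,z)=\gamma(x,z)w_t(z)+O(\eta Z_s(x,z)).\tag{13}$$

### B. An Approximate Factorization

Assume from now on that $\kappa>2$ and that $N$ is not constant. For $x\neq y$, define
$$G(x,y)=\begin{cases}\gamma(x,y),&d(x,y)\le2,\\ \tau\gamma(x,y),&d(x,y)>2,\end{cases}$$
and choose the diagonal so that each row of $G$ sums to zero. Then $G=O(\eta)$, and $B=I+G$ is stochastic for large $s$. Let $V=BW_t$.

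**Lemma 8.** *We have $V\ge cZ_s$ and $V-W_s=o(\eta)$. For each $x$, the divergences between $V(x,\cdot)$ and $W_s(x,\cdot)$ in both directions are $o(\eta^2)$.*

*Proof.* The diagonal entries of $V$ and $W_s$ tend to $1$. For $x\ne z$, (12) gives
$$V(x,z)\ge B(x,x)W_t(x,z)+G(x,z)w_t(z)\ge\tfrac12\big[(1-\tau)^{d_{\max}}+\tau^2\big]Z_s(x,z)\ge cZ_s(x,z).$$
Next, by (13),
$$V(x,z)-W_s(x,z)=(G-\gamma)(x,z)\,w_t(z)+O(\eta Z_s(x,z))+\sum_{y\ne x,z}G(x,y)W_t(y,z).$$
We bound the terms on the right separately.

- The first vanishes unless $d(x,z)>2$. In that case $\sqrt{Z_s(x,z)}=o(\beta)$, so the term is $O(\tau Z_s(x,z))=o(\eta)\sqrt{Z_s(x,z)}$.
- The second is also $o(\eta)\sqrt{Z_s(x,z)}$.
- A summand with $d(x,y)\le2$ is $O(\tau Z_s(x,y)Z_s(y,z))$. By (4), this is $o(\eta)\sqrt{Z_s(x,z)}$.
- A summand with $d(x,y)>2$ is $O(\tau^2\beta^3)=O(\eta^2\beta)$.

Therefore
$$|V(x,z)-W_s(x,z)|\le o(\eta)\sqrt{Z_s(x,z)}+O(\eta^2\beta).\tag{14}$$
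Since rows sum to one, $V-W_s=o(\eta)$ on the diagonal as well.

The two divergences add up to the sum of $(V-W_s)\log(V/W_s)$ over row $x$. The diagonal term is $o(\eta^2)$. For $z\ne x$, both entries lie in $[cZ_s(x,z),1]$. The corresponding term is therefore at most
$$\min\Big\{\frac{(V-W_s)^2}{cZ_s},\ Cs\,|V-W_s|\Big\}.$$
Use the first bound when the first term of (14) is the larger one, and the second bound otherwise. The results are $o(\eta^2)$ and $O(s\beta\eta^2)=o(\eta^2)$, respectively. ∎

### C. Placing the Loss

We verify (5). First suppose that $\min_xQ(x)<1/(2m)$, so that $H(Q)\le\log m-c$. By (7), $F(D)\to\log m$ as $D\to0$. Hence $Y_1=Y_2=X$ works for all such $Q$ when $D_1$ is small.

Now suppose that $\min_xQ(x)\ge1/(2m)$. All estimates below are uniform over these $Q$. The vectors $\pi=QV^{-1}$ and $\pi_s=QW_s^{-1}$ sum to one and equal $Q+O(\beta)$. So they are distributions with entries at least $1/(4m)$. By Lemma 8, $\pi-\pi_s=o(\eta)$. Define
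$$P^{A}(y_1,y_2,x)=\pi(y_1)B(y_1,y_2)W_t(y_2,x),$$
$$P^{B}(y_1,y_2,x)=P^{A}(y_1,y_2,x)\,\frac{\pi_s(y_1)W_s(y_1,x)}{\pi(y_1)V(y_1,x)}.$$
Their $(Y_1,X)$-marginals are $\pi(y_1)V(y_1,x)$ and $\pi_s(y_1)W_s(y_1,x)$, so both have $X\sim Q$. By Lemma 8, $P^B\le CP^A$ and
$$D(P^B\|P^A)=D(\pi_s\|\pi)+\sum_y\pi_s(y)D(W_s(y,\cdot)\|V(y,\cdot))=o(\eta^2).\tag{15}$$

Under $P^A$, we have $\Gamma_2=0$, and $\Gamma_1=o(\eta^2)$ by Lemma 8. Under $P^B$, we have $\Gamma_1=0$, and $\Gamma_2\le D(P^B\|P^A)=o(\eta^2)$ by the chain rule. Since $N$ is not constant, Pinsker's inequality and (11) give
$$\sigma_1+\sigma_2\ge\tfrac14\|Q_s-Q_t\|_1^2\ge c\eta^2 .$$

For $t>s$, take the mixture
$$P_{s,t}=\frac{\sigma_1P^A+\sigma_2P^B}{\sigma_1+\sigma_2}.$$
Each $\Gamma_j$ is convex in the joint distribution, by joint convexity of divergence. Hence, for large $s$, the mixture satisfies
$$\Gamma_j\le\sigma_j\,\frac{o(\eta^2)}{c\eta^2}\le\sigma_j\qquad(j=1,2).$$
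For $t=s$, let $P_{s,s}=P^A=P^B$. This distribution has $Y_1=Y_2$ and zero losses, and it makes $P_{s,t}$ continuous in $(s,t)$. In all cases, (9) and (7) give
$$I(X;Y_1)\le F(\Delta_1),\qquad I(X;Y_1,Y_2)\le F(\Delta_2).\tag{16}$$

### D. Matching the Distortion Levels

Let $a=\sum_xQ(x)N(x)$. At least two letters have $N(x)\ge1$, so $a\ge1/m$. Under $P^B$, we have $\Delta_1=a\beta+o(\beta)$. Under $P^A$, we have $Y_2\sim QW_t^{-1}$ and $\Delta_2=au+o(u)$. By (15), $\|P^A-P^B\|_1=o(\eta)$. Together with $P^B\le CP^A$, this shows that the mixture satisfies
$$\Delta_1=a\beta+o(\beta),\qquad\Delta_2=au+o(\beta),\qquad\Delta_2\le Cu.$$

Choose $h>0$ so small that, for $\beta\le2h$, all the estimates above hold and both $o(\beta)$ terms are at most $h/(4m)$ in absolute value. Let $0<D_2<D_1<h/(2m)$, and choose $0<u_0<\min\{h,D_2/C\}$. Parametrize the slopes by $(u,\eta)\in[u_0,h]\times[0,h]$. On the sides of this rectangle:

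- at $u=u_0$, we have $\Delta_2<D_2$;
- at $u=h$, we have $\Delta_2\ge3h/(4m)>D_2$;
- at $\eta=0$, we have $\Delta_1-\Delta_2=0<D_1-D_2$;
- at $\eta=h$, we have $\Delta_1-\Delta_2\ge h/(2m)>D_1-D_2$.

The Poincaré–Miranda theorem [21] states that two continuous functions on a rectangle have a common zero if one has opposite signs on the vertical sides and the other has opposite signs on the horizontal sides. So $(\Delta_1,\Delta_2)=(D_1,D_2)$ at some point of the rectangle. Then (16) gives (5), and Lemma 6 proves part 1. ∎

## VII. Converse Proof of Theorem 3

We use (9) and the estimates of Section VI-A.

### A. A Necessary Condition

By (10), there is $s_0$ such that $w_s>0$ and $\mu$ is increasing and strictly concave on $[s_0,\infty)$. We claim that, for large $s$,
$$F(\mu'(s))\le\mu(s)-s\mu'(s).\tag{17}$$
Indeed, $\Delta_Q(s_0)$ is bounded away from zero uniformly in $Q$. So for large $s$, each $Q$ has a slope $s'\ge s_0$ with $\Delta_Q(s')=\mu'(s)$. The case $k=1$ of (8) requires only $w_{s'}\ge0$. It gives $R(Q,\mu'(s))\le\mu(s')-s'\mu'(s)$, and concavity yields (17).

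Take $t>s$, $D_1=\mu'(s)$ and $D_2=\mu'(t)$. Suppose that (5) holds, and apply it to $Q=Q_t$. By (9), (17) and (11), the resulting joint distribution has
$$\Gamma_2=0,\qquad\Gamma_1\le D(Q_t\|Q_s)=O(\eta^2).\tag{18}$$

Fix a letter $x$. For large $s$, we have $\Pr\{Y_1=x\}\ge Q_t(x)-D_1\ge1/(2m)$. Let $b$ be the distribution of $Y_2$ given $Y_1=x$. Since $\Gamma_2=0$, the distribution of $X$ given $Y_1=x$ is $bW_t$. Divergence dominates squared Hellinger distance, so
$$\Big|\sqrt{(bW_t)(z)}-\sqrt{W_s(x,z)}\Big|=O(\eta)\qquad\text{for all }z.\tag{19}$$

### B. Proof of Parts 2 and 3

Let $x,y,z$ witness $\kappa<2$, and choose $t$ so that $\tau=\beta^{d_{\max}}$. Then $\eta\le\sqrt{Z_s}$ entrywise. Put $g=b-e_x$, so that $g(v)\ge0$ for $v\ne x$. By (19), for every letter $v$,
$$(gW_t)(v)=W_s(x,v)-W_t(x,v)+O\big(\eta\sqrt{Z_s(x,v)}\big).\tag{20}$$
The right side is $O(\eta)$ and $W_t\to I$, so $g=O(\eta)$.

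At $v=y$, the left side of (20) is $g(y)w_t(y)+O(\tau\beta^2)$. Since $d(x,y)<2$, we have $\beta=o(\sqrt{Z_s(x,y)})$, and both error terms are $o(\tau Z_s(x,y))$. By (12) and (13),
$$g(y)\ge\tfrac12\tau Z_s(x,y)$$
for large $s$.

At $v=z$, the left side of (20) is therefore at least
$$g(y)W_t(y,z)+g(x)W_t(x,z)\ge\tfrac14\tau Z_s(x,y)Z_s(y,z)-O(\eta Z_s(x,z)).$$
Bound the right side of (20) by (12) and (13), and divide by $\tau$. We obtain
$$Z_s(x,y)Z_s(y,z)\le C\,Z_s(x,z)+C\beta\sqrt{Z_s(x,z)}.\tag{21}$$
However,
$$d(x,z)>2d(x,y)+2d(y,z)-2\ge d(x,y)+d(y,z).$$
So both terms on the right of (21) are of smaller order than the left side. Thus (5) fails for all large $s$, and Lemma 6 proves part 2.

For part 3, fix a fully supported $Q$. For large $s$, the vector $\pi_s=QW_s^{-1}$ is a distribution. Let $D_Q(s)$ be the expected distortion under $\pi_s(y)W_s(y,x)$. It tends to zero, and its derivative is $-\beta\sum_xQ(x)N(x)+o(\beta)<0$. By (6),
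$$R(Q,D_Q(s))=\mu(s)-sD_Q(s)-D(Q\|Q_s).$$
Choose $t$ as above. If $Q$ were successively refinable at $(D_Q(s),D_Q(t))$, then (9) would force $\Gamma_1=\Gamma_2=0$. Since $\Pr\{Y_1=x\}>0$ for large $s$, (20) would hold without its error term. The same argument would then give (21) without its last term. This contradicts $d(x,z)>d(x,y)+d(y,z)$ for large $s$. ∎

### C. The Hexagon

Let $d$ be the graph metric of the cycle $\mathbb Z_6$. By symmetry, $Q_s$ is uniform for all large $s$. If (5) held at the levels of Section VII-A, then (18) would give $bW_t=W_s(0,\cdot)$ for a distribution $b$. In particular, $b(v)=O(\beta^{d(0,v)})$ and $b(0)\to1$.

Fix $\theta=e^{-(t-s)}=\frac34$. The coordinates $\pm1$ and $\pm2$ give, in turn,
$$b(\pm1)=(1-\theta+o(1))\beta,\qquad b(\pm2)=(1-\theta+o(1))\beta^2.$$
Since $b(3)\ge0$, coordinate $3$ requires
$$1+o(1)\ge\theta^3+2(1-\theta)\theta^2+2(1-\theta)\theta=\tfrac{69}{64}.$$
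This fails for large $s$, which proves the claim in Remark 4.

## VIII. Conclusion

On the leakage floor, whether layering is free depends on the distortion measure and not on the refinability of the source. It is free for all factorable measures, including absolute error and ultrametrics, and the region is then explicit in terms of magnitude. For two layers at small distortion and under partial secrecy, the sign of $\kappa-2$ decides the question for almost every distortion matrix.

We have not classified all distortion measures at all levels. Other open cases are the exceptional matrices of Remark 4, the extension of Theorem 3 to more than two layers, and the exact exponent at which Gerrish's source becomes refinable.
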